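\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\newcommand{\HH}{\mathscr H}
\newcommand{\BB}{\mathscr B}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Dimension-free H\"older exponents in the Levitin--Polyak well-posedness of split variational inequalities with monotone polynomial data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study solvable split multivalued variational inequalities whose mappings consist of finitely many monotone polynomial branches of degree at most $d$, and whose mixed terms are convex polynomials of degree at most $d+1$. The feasible sets are cut out of polyhedra by convex polynomial inequalities of degree at most $d$, and monotonicity is required only where these inequalities hold. Suppose that at most $m$ of them are active at each solution. In finite dimensions, we prove that the $\epsilon$-solutions in any bounded set lie within $O(\epsilon^{1/N})$ of the solution set, where $N=(d+1)d^{\min\{m,n-1\}}$ and $n$ is the total dimension of the feasible sets. Neither uniqueness nor a constraint qualification is needed. The exponent is optimal when $d$ is even and $m\ge1$, and when $d$ is odd and $m=0$. In arbitrary Hilbert spaces, for bounded feasible sets and $m=0$, generalized Levitin--Polyak well-posedness forces the rate $\epsilon^{1/(d+1)}$. With one active quadratic inequality it implies no rate at all.
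\end{abstract}

\noindent\textbf{Keywords:} Error bounds, Monotone polynomial mappings, Split variational inequalities, Well-posedness

\noindent\textbf{2020 MSC classification:} 49K40, 49J40, 90C31, 90C33, 14P10

\section{Introduction}\label{S1}

Well-posedness expresses the requirement that approximate solutions of a problem be close to exact ones. Tykhonov \cite{Ty} formulated it for minimization problems, and Levitin and Polyak \cite{LP} strengthened it by admitting approximate solutions which are slightly infeasible. Furi and Vignoli \cite{FV} described well-posedness through the shrinking of the sets of approximate solutions. These ideas were carried over to variational inequalities by Lucchetti and Patrone \cite{LuP}; for the Levitin--Polyak (LP) version, see \cite{HF}.

Censor, Gibali and Reich \cite{CGR} proposed to couple two variational inequalities by a linear operator, and Dey and Reich \cite{DR} considered the following multivalued form of this problem. The data are nonempty closed convex subsets $C$ and $Q$ of real Hilbert spaces $\HH_1$ and $\HH_2$, functions $f:\HH_1\to\R$ and $g:\HH_2\to\R$, mappings $\BB_j:\HH_j\to2^{\HH_j}$ with nonempty values, and a bounded linear operator $A:\HH_1\to\HH_2$. One looks for $(x^*,y^*)$ such that, for some $u^*\in\BB_1(x^*)$ and $v^*\in\BB_2(y^*)$,
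\begin{equation}\label{P}\tag{SMVIP}
\begin{cases}
x^*\in C,\quad y^*\in Q,\quad y^*=Ax^*;\\
\ip{u^*}{x^*-x}+f(x^*)-f(x)\le0\quad\forall x\in C;\\
\ip{v^*}{y^*-y}+g(y^*)-g(y)\le0\quad\forall y\in Q.
\end{cases}
\end{equation}
Let $S$ be the solution set, and let $S(\epsilon)$ be the set obtained by relaxing every condition by $\epsilon$. Under continuity and weak compactness assumptions, it is shown in \cite{DR} that the problem is LP well-posed exactly when the sets $S(\epsilon)$ are nonempty and their diameters tend to zero. This criterion does not say how fast they shrink, which is what one needs in order to turn a stopping tolerance into an accuracy.

Such rates are the subject of the theory of error bounds. The affine case is classical; see Hoffman \cite{Ho}, Robinson \cite{Ro}, and Mangasarian and Shiau \cite{MS}. For variational inequalities and complementarity problems with polynomial data, H\"older estimates with explicit exponents $1/N$ can be found in \cite{LMNP,PN,DP}. There $N$ grows at least exponentially with the number of variables, and for general polynomial mappings this cannot be avoided \cite{Ko}. Single convex polynomials are treated by Yang \cite{Ya} and Li \cite{Li}, and convex quadratic systems by Wang and Pang \cite{WP}. For systems of convex polynomials of degree $d$ on $\R^n$, Borwein, Li and Yao \cite{BLY} obtained
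\begin{equation}\label{bly}
N=\min\left\{\frac{(2d-1)^n+1}{2},\ \binom{n-1}{\lfloor (n-1)/2\rfloor}d^n\right\}.
\end{equation}
In infinite dimensions, inequalities of \L{}ojasiewicz type may fail altogether \cite{HJ}.

We show that monotonicity removes the dependence of the exponent on the dimension. Our hypotheses are (A1)--(A3) in Section \ref{S3}. Each $\BB_j$ has finitely many polynomial branches of degree at most $d$, and $f,g$ are convex polynomials of degree at most $d+1$. The sets $C,Q$ are cut out of polyhedra by convex polynomial inequalities of degree at most $d$, and the branches are monotone where these inequalities hold. Let $S\neq\emptyset$, and let $m$ be the largest number of these inequalities active at a solution. The main results are the following.
\begin{enumerate}
\item In finite dimensions, the points of $S(\epsilon)$ in any bounded set lie within $O(\epsilon^{1/N})$ of $S$, where
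\begin{equation}\label{N}
N=(d+1)\,d^{\min\{m,\,n-1\}},\qquad n=\dim(C\times Q)\ge1
\end{equation}
(Theorem \ref{T1}). The exponent is optimal for even $d$ and all $m,n\ge1$, and for odd $d$ and $m=0$. For mappings which are monotone on the whole space and polyhedral feasible sets, $N=d+1$, whatever the numbers of variables and constraints.
\item In arbitrary Hilbert spaces, if $C,Q$ are bounded and $m=0$, then LP well-posedness in the generalized sense implies the rate $\epsilon^{1/(d+1)}$ (Theorem \ref{T2}). For $m=1$ and $d=2$, the sets $S(\epsilon)$ of an LP well-posed problem can shrink arbitrarily slowly.
\item For $m$ convex polynomial inequalities on $\R^n$, the number \eqref{bly} can be replaced by $d^{\min\{m,n\}}$, which is optimal for even $d$ (Theorem \ref{T3}).
\end{enumerate}
To our knowledge, the first two results are new even for one single-valued variational inequality. Only the exponents are uniform; the constants depend on the problem.

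The finite-dimensional proof starts from Minty's formulation \cite{Mi}, whose approximate solution sets are convex. The convex hull of an analytic arc of approximate solutions contains a box whose sides are distinct powers of the parameter. On such a box the monomials of a polynomial cannot cancel. We then delete the short sides of the box and obtain exact solutions, provided that the threshold for deletion avoids at most $m$ intervals, each of ratio $d$. This count plays the role of the degree of singularity in \cite{WP}. Our finite-dimensional examples adapt the chains of powers used in \cite{Ko,BLY}.

Section \ref{S2} lists standard tools. In Section \ref{S3} we describe the class of problems and reduce it to Minty's form. Sections \ref{S4} and \ref{S5} treat Euclidean and Hilbert spaces, respectively, with examples on the sharpness of the results. Parametric problems are considered in Section \ref{S6} and special cases in Section \ref{S7}.

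\section{Preliminaries}\label{S2}

We write $\dist(x,Z)$ for the distance from $x$ to $Z$, $\pi_Z$ for the metric projection onto a closed convex set $Z$, and $H(\cdot,\cdot)$ for the Hausdorff distance. The affine hull and the relative interior are denoted by $\aff$ and $\ri$. A mapping $F$ is \emph{monotone on} $Z$ if $\ip{F(x)-F(y)}{x-y}\ge0$ for $x,y\in Z$. The letter $c$ stands for positive constants which may change from line to line.

A \emph{polynomial of degree at most $d$} between Hilbert spaces is a sum of mappings $x\mapsto T_k(x,\dots,x)$, $0\le k\le d$, where $T_k$ is bounded and $k$-linear. It is Lipschitz on bounded sets.

\begin{lemma}\label{poly}
\begin{enumerate}
\item[(i)] A polynomial which vanishes on a convex set vanishes on its closed affine hull.
\item[(ii)] If $P(s)=\sum_{k=0}^ds^ka_k$ has coefficients in a Hilbert space and $t>0$, then $\|a_k\|\le c\,t^{-k}\max_{0\le s\le t}\|P(s)\|$, where $c$ depends only on $d$.
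\end{enumerate}
\end{lemma}

Part (i) follows by restriction to lines through two points of the set, and part (ii) by Lagrange interpolation.

By the Tarski--Seidenberg theorem, sets defined by polynomial inequalities and quantifiers over real variables are semialgebraic. The next statement is the analytic curve selection lemma \cite[Proposition 8.1.13]{BCR}, applied at a limit point with first coordinate zero and followed by an analytic change of parameter.

\begin{lemma}\label{curve}
Let $Z\subset(0,1]\times\R^n$ be a bounded semialgebraic set which projects onto $(0,1]$. Then there are an integer $a\ge1$ and a curve $z$, real analytic near $0$, such that $(t^a,z(t))\in Z$ for all small $t>0$.
\end{lemma}

\section{The split problem with monotone polynomial data}\label{S3}

As in \cite{DR}, for $\epsilon>0$ let $S(\epsilon)$ consist of the pairs $(z,w)\in\HH_1\times\HH_2$ for which there are $u\in\BB_1(z)$ and $v\in\BB_2(w)$ with
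\[
\begin{cases}
\dist(z,C)\le\epsilon,\quad\dist(w,Q)\le\epsilon,\quad\|w-Az\|\le\epsilon;\\
\ip{u}{z-x}+f(z)-f(x)\le\epsilon\quad\forall x\in C;\\
\ip{v}{w-y}+g(w)-g(y)\le\epsilon\quad\forall y\in Q.
\end{cases}
\]

\begin{definition}[\cite{DR}]
A sequence $\{\xi_k\}$ is a \emph{generalized approximating sequence} if $\xi_k\in S(\epsilon_k)$ for some $\epsilon_k\to0$. Problem \eqref{P} is \emph{LP well-posed in the generalized sense} if $S\ne\emptyset$ and each such sequence has a cluster point in $S$. It is \emph{LP well-posed} if, in addition, $S$ has exactly one point.
\end{definition}

Unless stated otherwise, we fix an integer $d\ge1$ and assume the following.
\begin{enumerate}
\item[(A1)] $C=\Pi_1\cap C_0$ and $Q=\Pi_2\cap Q_0$. Each $\Pi_j$ is the intersection of a closed affine subspace with finitely many closed half-spaces. Each of $C_0,Q_0$ is defined by a finite, possibly empty, list of inequalities $h\le0$, where $h$ is a convex polynomial of degree at most $d$. We call these the \emph{counted inequalities}.
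\item[(A2)] $\BB_j(x)=\{F(x):F\in\mathcal F_j\}$, where $\mathcal F_j$ is a nonempty finite set of polynomials $\HH_j\to\HH_j$ of degree at most $d$. The members of $\mathcal F_1$ are monotone on $C_0$, and those of $\mathcal F_2$ are monotone on $Q_0$.
\item[(A3)] $f$ and $g$ are polynomials of degree at most $d+1$ which are convex on $C_0$ and $Q_0$, respectively.
\end{enumerate}
If $S\neq\emptyset$, then $m$ denotes the largest number of counted inequalities, for $C_0$ and $Q_0$ together, which are active at one point of $S$.

\begin{remark}
An affine constraint may be placed in $\Pi_j$ or among the counted inequalities. The first choice does not increase $m$, while the second weakens (A2) and (A3). In particular, mappings which are monotone only on $C$ and $Q$ are allowed. The multivalued mappings $\BB_j$ themselves need not be monotone. The first example of \cite{DR} satisfies (A1)--(A3) with $d=3$ and $m=0$.
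\end{remark}

Put $\HH=\HH_1\times\HH_2$, $K=C\times Q$, $K_0=C_0\times Q_0$ and $D(x,y)=y-Ax$. A \emph{branch} is a mapping
\[
G(x,y)=\bigl(F_1(x)+\nabla f(x),\ F_2(y)+\nabla g(y)\bigr),\qquad F_j\in\mathcal F_j.
\]
It has degree at most $d$ and is monotone on $K_0$. In the proofs, $x,y,z$ will denote points of $\HH$. For a branch $G$, a radius $R>0$ and $\epsilon\ge0$, set
\begin{align*}
\Sigma&=\{z\in K:\ Dz=0,\ \ip{G(z)}{y-z}\ge0\ \ \forall y\in K\},\qquad L=\aff\Sigma,\\
M(\epsilon)&=\{z\in K:\ \|z\|\le R,\ \|Dz\|\le\epsilon,\ \ip{G(y)}{z-y}\le\epsilon\ \ \forall y\in K,\ \|y\|\le R+1\}.
\end{align*}
Since $f$ and $g$ are differentiable and convex on $C$ and $Q$, the set $S$ is the union of the sets $\Sigma$ over the finitely many branches.

\begin{lemma}\label{minty}
\begin{enumerate}
\item[(i)] The sets $M(\epsilon)$ are closed and convex, increase with $\epsilon$, and satisfy $\bigcap_{\epsilon>0}M(\epsilon)=M(0)=\{z\in\Sigma:\|z\|\le R\}$. The set $\Sigma$ is closed and convex. If it is empty, then so is $M(\epsilon)$ for small $\epsilon$.
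\item[(ii)] If $0<\epsilon\le1$, $\xi\in S(\epsilon)$ and $\|\xi\|\le R-2$, then $\|\xi-\pi_K\xi\|\le2\epsilon$, and $\pi_K\xi\in M(c\epsilon)$ for some branch.
\item[(iii)] $Dx=0$ and $\ip{G(x)}{x'-x}=0$ for all $x,x'\in L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By monotonicity, the points of $\Sigma$ of norm at most $R$ belong to $M(0)$. Conversely, if $z\in M(0)$ and $y\in K$, use the test point $z+s(y-z)$, divide by $s$ and let $s\downarrow0$. This gives $z\in\Sigma$. The sets $M(\epsilon)$ are defined by closed convex conditions, and $R$ is arbitrary, so $\Sigma$ is closed and convex. The last assertion follows from weak compactness.

(ii) Let $z=\pi_K\xi$, so that $\|\xi-z\|\le2\epsilon$. Let $F=F_1\times F_2$ correspond to the values $u,v$ in the definition of $S(\epsilon)$, and let $\Phi$ be the sum of $f$ and $g$, regarded as a function on $\HH$. For $y\in K$ with $\|y\|\le R+1$, monotonicity, convexity and Lipschitz continuity give
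\[
\ip{G(y)}{z-y}\le\ip{F(z)}{z-y}+\Phi(z)-\Phi(y)\le\ip{F(\xi)}{\xi-y}+\Phi(\xi)-\Phi(y)+c\epsilon\le(c+2)\epsilon.
\]
Also $\|Dz\|\le c\epsilon$.

(iii) For $x,x'\in\Sigma$, the numbers $\ip{G(x)}{x'-x}$ and $\ip{G(x')}{x-x'}$ are nonnegative and have a nonpositive sum. Hence both vanish. Now apply Lemma \ref{poly}(i) to $\Sigma\times\Sigma$.
\end{proof}

Let $E$ be the closed affine hull of $K$ and let $E_0$ be the parallel linear subspace. Among all the inequalities defining $K$, discard those which are equalities throughout $K$. By Lemma \ref{poly}(i), they are equalities throughout $E$. Write the remaining ones as $h_i\le0$, $i\in I$, and let $I_0\subset I$ index the counted ones. Then
\[
K=\{z\in E:h_i(z)\le0,\ i\in I\},\qquad K_0\cap E=\{z\in E:h_i(z)\le0,\ i\in I_0\}.
\]
By averaging, there is a point $z^\circ\in K$ with $h_i(z^\circ)<0$ for all $i\in I$. For $x\in K$ and $v\in E_0$, put
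\[
T(x)=\{v\in E_0:\ip{\nabla h_i(x)}{v}\le0\text{ whenever }h_i(x)=0\},\qquad P_v=-\ip{G(\cdot)}{v}.
\]
The cone $T(x)$ contains $K-x$. It is the orthogonal sum of a closed subspace and a finitely generated cone.

\begin{lemma}\label{room}
Let $x\in K$, $J\subset I$ and $v\in E_0$. Suppose that $\ip{\nabla h_i(x)}v\le0$ for those $i\in J$ with $h_i(x)=0$. Then there are $s_0>0$ and $e\in E_0$, with $e=0$ if $d=1$, such that
\[
h_i\bigl((1-\tau)y+\tau x+\tau(sv+s^2e)\bigr)\le0
\]
whenever $i\in J$, $h_i(y)\le0$, $0\le\tau\le1$ and $0\le s\le s_0$.
\end{lemma}

\begin{proof}
By convexity it is enough to consider $\tau=1$. The claim is clear for inequalities which are inactive at $x$, and for $d=1$. Otherwise take $e=\lambda(z^\circ-x)$ with $\lambda>0$. If $i\in J$ and $h_i(x)=0$, then $\ip{\nabla h_i(x)}{z^\circ-x}\le h_i(z^\circ)$, and so
\[
h_i(x+sv+s^2e)\le s^2\bigl(\lambda h_i(z^\circ)+\tfrac12\ip{\nabla^2h_i(x)v}{v}\bigr)+O(s^3).
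\]
It remains to choose $\lambda$ large.
\end{proof}

For $y',y''\in\HH$ we write
\[
\Gamma(y',y'')=\ip{G(y')-G(y'')}{y'-y''},\qquad
\Delta(y',y'')=2G\Bigl(\frac{y'+y''}2\Bigr)-G(y')-G(y'').
\]

\begin{lemma}\label{two}
Let $\zeta\in\HH$ and $\|\zeta\|\le1$.
\begin{enumerate}
\item[(i)] If $z\in M(\epsilon)$ and $z+\zeta\in K$, then $\ip{G(z)}\zeta\ge-\epsilon-c\|\zeta\|^2$.
\item[(ii)] If $y',y''$ lie in a fixed bounded subset of $K_0$ and $\frac12(y'+y'')+\zeta\in K_0$, then
\[
\ip{\Delta(y',y'')}\zeta\ge-\tfrac12\Gamma(y',y'')-c\|\zeta\|^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use the test point $z+\zeta$ and the Lipschitz continuity of $G$. For (ii), let $y=\frac12(y'+y'')$ and add the monotonicity inequalities for the pairs $(y+\zeta,y')$ and $(y+\zeta,y'')$. The result is
\[
\ip{2G(y+\zeta)-G(y')-G(y'')}{\zeta}\ge-\tfrac12\Gamma(y',y'').
\]
Replacing $G(y+\zeta)$ by $G(y)$ changes the left side by at most $c\|\zeta\|^2$.
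\end{proof}

The next lemma shows that it suffices to estimate the distance to the affine hull of the solution set.

\begin{lemma}\label{hull}
Suppose that $\Sigma$ is nonempty and finite-dimensional, $\bar x\in\ri\Sigma$ and $\|\bar x\|\le R$. Then
\[
\dist(z,\Sigma)\le c\bigl(\dist(z,L)+\epsilon^{1/(d+1)}\bigr)\qquad\text{for all }\epsilon>0,\ z\in M(\epsilon).
\]
\end{lemma}

\begin{proof}
Let $v\in T(\bar x)$. Each $y\in\ri(L\cap K)$ has the form $(1-\tau)y_1+\tau\bar x$ with $y_1\in K$ and $0<\tau<1$. By Lemma \ref{room}, $y+\zeta\in K$ for $\zeta=\tau(sv+s^2e)$ and small $s>0$. By Lemma \ref{minty}(iii), $\Gamma=0$ on $L\times L$. Dividing the inequality in Lemma \ref{two}(ii) by $s$ and letting $s\downarrow0$, we see that $P_v$ is midpoint convex on $\ri(L\cap K)$, and hence convex on $L\cap K$. If $y\in\ri\Sigma$, then $\ip{G(y)}\zeta\ge0$, which gives $P_v(y)\le0$. Thus $P_v\le0$ on $\Sigma$.

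A polynomial which is convex and nonpositive on $\Sigma$ and vanishes at $\bar x$ vanishes on $\Sigma$, and hence on $L$. Therefore each $h_i$, and each $P_v$ with $v\in T(\bar x)$, is either negative at $\bar x$ or zero on $L$. The latter holds for $P_v$ when $\pm v\in T(\bar x)$. Let $v_1,\dots,v_l$ generate the finitely generated summand of $T(\bar x)$. If $x\in L\cap K$ and $P_{v_j}(x)\le0$ for all $j$, then
\[
\ip{G(x)}{y-x}=\ip{G(x)}{y-\bar x}\ge0\qquad\forall y\in K,
\]
and so $x\in\Sigma$.

Now let $z\in M(\epsilon)$, $\tau=\epsilon^{1/(d+1)}$ and $\eta=\dist(z,L)+\tau$. As $\dist(z,\Sigma)\le2R$, we may assume that $\eta$ is small. The point $z_1=(1-\tau)z+\tau\bar x$ lies in $M(\epsilon)$. Lemmas \ref{room} and \ref{two}(i), with $\zeta=\tau(sv_j+s^2e_j)$, give
\[
P_{v_j}(z_1)\le\frac{\epsilon}{\tau s}+cs\|e_j\|+c\tau s
\]
for small $s>0$. If $d\ge2$, take $s=\tau$. If $d=1$, then $e_j=0$ and we take a fixed small $s$. In both cases $P_{v_j}(z_1)\le c\tau$.

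The point $z_2=\pi_Lz_1$ is within $c\eta$ of $z$, and all $h_i$ and $P_{v_j}$ are at most $c\eta$ there. For a sufficiently large constant $c_1$, the point $z_3=z_2+c_1\eta(\bar x-z_2)$ lies in $L\cap K$, by convexity of the $h_i$. It still satisfies $P_{v_j}(z_3)\le c\eta$. Since the $P_{v_j}$ are convex on $L\cap K$, the point $z_3+c_2\eta(\bar x-z_3)$ lies in $\Sigma$ for a sufficiently large constant $c_2$. It is within $c\eta$ of $z$.
\end{proof}

\section{H\"older rates of well-posedness in finite dimensions}\label{S4}

\begin{theorem}\label{T1}
Let $\HH_1$ and $\HH_2$ be finite-dimensional, let (A1)--(A3) hold, and suppose that $S\ne\emptyset$ and $n=\dim(C\times Q)\ge1$. Put $N=(d+1)d^{\min\{m,n-1\}}$. Then for every bounded set $\Omega\subset\HH$ there is $c>0$ such that
\[
\dist(\xi,S)\le c\,\epsilon^{1/N}\qquad\text{for all }\epsilon>0,\ \xi\in S(\epsilon)\cap\Omega.
\]
If, moreover, \eqref{P} is LP well-posed in the generalized sense, then $H(S(\epsilon),S)=O(\epsilon^{1/N})$ as $\epsilon\to0$.
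\end{theorem}

We need two lemmas on analytic arcs.

\begin{lemma}\label{box}
Let $z$ be a nonconstant curve in a Euclidean space which is analytic near $0$, and let $x=z(0)$. There are linearly independent vectors $u_1,\dots,u_r$, integers $0<w_1<\dots<w_r$ and an open ball $U\subset\R^r$ such that
\begin{equation}\label{arc}
z(t)=x+\sum_{j=1}^rt^{w_j}(1+o(1))u_j
\end{equation}
and, for all small $t>0$ and all $\theta\in U$,
\[
y(\theta,t):=x+\sum_{j=1}^r\theta_jt^{w_j}u_j\in\operatorname{conv}z([0,t]).
\]
\end{lemma}

\begin{proof}
Write $z(t)=x+\sum_{k\ge1}t^ka_k$. Let $w_1<\dots<w_r$ be the indices $k$ for which $a_k$ is not in the span of the preceding coefficients, and put $u_j=a_{w_j}$. This gives \eqref{arc}. The curve $\gamma(s)=(s^{w_1},\dots,s^{w_r})$, $0\le s\le1$, lies in no affine hyperplane. Choose $s_0,\dots,s_r\in[0,1]$ for which the points $\gamma(s_i)$ are affinely independent, and a ball $U$ whose closure is interior to their convex hull. By \eqref{arc}, $z(s_it)=y(\gamma_i(t),t)$, where $\gamma_i(t)\to\gamma(s_i)$. For small $t$, the simplex with vertices $\gamma_i(t)$ contains $U$.
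\end{proof}

Keep this notation. The \emph{monomials} of a real polynomial $P$ are the monomials $\theta^\alpha$ which occur in $P(x+\sum_j\theta_ju_j)$. The \emph{weight} of $\theta^\alpha$ is $\sum_j\alpha_jw_j$; this is the power of $t$ which accompanies it in $P(y(\theta,t))$. Let $\wt P$ be the least weight of a monomial of $P$, with $\wt P=\infty$ if there is none. For $b>0$, put
\[
y_b(\theta,t)=x+\sum_{w_j<b}\theta_jt^{w_j}u_j,\qquad L_b=x+\operatorname{span}\{u_j:w_j<b\}.
\]
We call $b$ \emph{admissible} for $P$ if either $\wt P<b$ or $P$ vanishes on $L_b$. A statement holds for \emph{generic} $\theta$ if it holds outside the zero set of a nonzero polynomial. Estimates as $t\downarrow0$ are not required to be uniform in $\theta$.

\begin{lemma}\label{trunc}
Let $P$ be a real polynomial of degree at most $d$, and let $b>0$.
\begin{enumerate}
\item[(i)] Suppose that $k=\wt P<b$ and that $P(y(\theta,t))\le O(t^b)$ for each $\theta\in U$. Then, for generic $\theta\in U$, both $P(y(\theta,t))$ and $P(y_b(\theta,t))$ equal $-\kappa t^k+o(t^k)$ with $\kappa=\kappa(\theta)>0$.
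\item[(ii)] If $b$ is not admissible for $P$, then $\wt P\ge b$, and $P$ has a monomial of degree at least two and weight less than $db$ which involves only variables $\theta_j$ with $w_j<b$. In particular, $b\in(d^{-1}\wt P,\wt P]$, and $b\in(w_j,dw_j]$ for some $j$.
\item[(iii)] No family of $k$ intervals of the form $(s,ds]$ covers $[bd^{-k},b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The coefficient of $t^k$ in $P(y(\theta,t))$ is a nonzero polynomial in $\theta$ which is nonpositive on $U$. Passing to $y_b$ deletes only monomials of weight at least $b$.

(ii) By definition, $\wt P\ge b$ and $P$ has a monomial in the variables with $w_j<b$. Its weight lies in $[b,db)$, so its degree is at least two. The largest $w_j$ which occurs in it satisfies $w_j<b\le dw_j$.

(iii) Start at $b$. Whenever the current point lies in one of the intervals, move to the left endpoint of that interval. Each move divides the point by at most $d$, and no interval is used twice.
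\end{proof}

\begin{proposition}\label{main}
Under the assumptions of Theorem \ref{T1}, let $G$ be a branch with $\Sigma\ne\emptyset$, and let $\bar x\in\ri\Sigma$ and $\|\bar x\|\le R$. Then $\dist(z,\Sigma)\le c\,\epsilon^{1/N}$ for all $\epsilon>0$ and $z\in M(\epsilon)$.
\end{proposition}

\begin{proof}
Let $\omega(\epsilon)=\max\{\dist(z,L):z\in M(\epsilon)\}$. By Lemma \ref{hull}, it suffices to show that $\omega(\epsilon)=O(\epsilon^{1/N})$ as $\epsilon\to0$.

Apply Lemma \ref{curve} to the set of pairs $(\epsilon,z)$ in which $z$ attains this maximum, and take the midpoint of the resulting curve and $\bar x$. We obtain an integer $a\ge1$ and an analytic curve with
\[
z(t)\in M(t^a),\qquad\dist(z(t),L)=\tfrac12\omega(t^a),\qquad x:=z(0)\in\Sigma.
\]
If the curve is constant, there is nothing to prove. Otherwise we apply Lemma \ref{box}. The vectors $u_j$ lie in $E_0$. Since the sets $M(\epsilon)$ are convex and nested,
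\begin{equation}\label{inM}
y(\theta,t)\in M(t^a)\qquad\text{for }\theta\in U\text{ and small }t>0.
\end{equation}
Put $b_0=a/(d+1)$.

\medskip\noindent\emph{Step 1. The components of $G$ along the box.}
By \eqref{inM}, $\ip{G(y(\theta,t))}{y(\theta',t)-y(\theta,t)}\le t^a$ for $\theta,\theta'\in U$. Varying the $j$th coordinate of $\theta'$ on both sides of $\theta_j$, we get
\[
t^{w_j}\ip{G(y(\theta,t))}{u_j}=O(t^a).
\]
Consequently, $\wt P_{u_j}\ge a-w_j$, and
\begin{equation}\label{gam}
\Gamma(y(\theta',t),y(\theta'',t))=O(t^a)\qquad(\theta',\theta''\in U).
\end{equation}
If $w_j<b_0$, then $\wt P_{u_j}>db_0$. Every monomial of degree at most $d$ in the variables of $L_{b_0}$ has weight less than $db_0$, so $P_{u_j}$ vanishes on $L_{b_0}$. Also, $Dy(\theta,t)=O(t^a)$ gives $Du_j=0$ when $w_j<a$. Hence
\begin{equation}\label{flat}
Dy=0\quad\text{and}\quad\ip{G(y)}{y'-y}=0\qquad\text{for all }y,y'\in L_{b_0}.
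\end{equation}

\medskip\noindent\emph{Step 2. It suffices to find $b\in[a/N,b_0]$ which is admissible for all $h_i$, $i\in I$, and all $P_v$, $v\in E_0$.}
For each $\theta\in U$ there is $\tau\in(0,1)$ with $\theta/(1-\tau)\in U$, and then
\begin{equation}\label{comb}
y(\theta,t)=(1-\tau)\,y\bigl(\theta/(1-\tau),t\bigr)+\tau x.
\end{equation}
Thus Lemmas \ref{room} and \ref{two}(i), with $s=t^{a/2}$, give
\[
P_v(y(\theta,t))\le O(t^{a/2})\le O(t^{b_0})\qquad(v\in T(x)).
\]
We also have $h_i(y(\theta,t))\le0$.

Let $b$ be as stated, and let $v_1,\dots,v_l$ generate the polyhedral cone $T(x)$. By admissibility and Lemma \ref{trunc}(i), there is $\theta\in U$, with all coordinates nonzero, such that all $h_i$ and $P_{v_j}$ are nonpositive at $y=y_b(\theta,t)$ for small $t>0$. Then $y\in K$, and \eqref{flat} gives $Dy=0$ and
\[
\ip{G(y)}{y'-y}=\ip{G(y)}{y'-x}\ge0\qquad\forall y'\in K.
\]
So $y_b(\theta,t)\in\Sigma$ for all small $t>0$. The powers $w_j$ are distinct, and therefore every $u_j$ with $w_j<b$ is parallel to $L$. By \eqref{arc}, $\omega(t^a)=O(t^b)=O(t^{a/N})$, as required.

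\medskip\noindent\emph{Step 3. An admissible number in $[b_0d^{-(n-1)},b_0]$.}
If $L_{b_0}=E$, then $\Sigma=K$ by \eqref{flat}, and the proposition is trivial. Otherwise at most $n-1$ of the $w_j$ are smaller than $b_0$. By Lemma \ref{trunc}(ii) and (iii), some $b\in[b_0d^{-(n-1)},b_0]$ is admissible for every polynomial of degree at most $d$.

It remains to find an admissible number in $[b_0d^{-m},b_0]$.

\medskip\noindent\emph{Step 4. The nonlinear parts of the polynomials $P_v$.}
At most $m$ indices $i\in I_0$ satisfy $h_i(x)=0$. Divide them into three sets:
\[
J_1:\ \wt h_i\ge db_0,\qquad J_2:\ \wt h_i<b_0,\qquad J_3:\ b_0\le\wt h_i<db_0.
\]
For the other indices in $I_0$ we have $\wt h_i=0$. The subspace
\[
W=\{v\in E_0:\ip{\nabla h_i(x)}v=0\ \ \forall i\in J_1\}
\]
has codimension at most $|J_1|$ in $E_0$. For $v\in E_0$, let $\nu(v)$ be the least weight of a monomial of $P_v$ which has degree at least two and involves only variables with $w_j<b_0$. Put $\nu(v)=\infty$ if there is no such monomial. We claim that
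\begin{equation}\label{nu}
\nu(v)\ge\beta\quad\text{for all }v\in W,\qquad\text{where }\beta=\begin{cases}b_0,&J_3\ne\emptyset,\\ \infty,&J_3=\emptyset.\end{cases}
\end{equation}
Fix $v\in W$, and let $e_\pm$ be given by Lemma \ref{room} for $x$, $J_1$ and $\pm v$.

Take $\theta',\theta''\in U$ whose midpoint $\theta$ is generic, and let $\tau$ be as in \eqref{comb}. Put $s=t^{db_0}$ and $\zeta_\pm=\tau(\pm sv+s^2e_\pm)$. For small $t$, the points $y(\theta,t)+\zeta_\pm$ satisfy the inequalities indexed by $J_1$, by Lemma \ref{room}. They also satisfy those indexed by $I_0\setminus J_1$. Indeed, for these indices $\wt h_i<db_0$, so by Lemma \ref{trunc}(i) the number $h_i(y(\theta,t))$ is negative and of larger order than $s$. Thus $y(\theta,t)+\zeta_\pm\in K_0$. Lemma \ref{two}(ii), used with both signs, and \eqref{gam} now give
\[
\ip{\Delta(y(\theta',t),y(\theta'',t))}{v}=O(t^a/s+s)=O(t^{b_0}).
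\]
Hence, for $k<b_0$, the coefficient $q_k(\theta)$ of $t^k$ in $P_v(y(\theta,t))$ satisfies
\[
2q_k\Bigl(\frac{\theta'+\theta''}2\Bigr)=q_k(\theta')+q_k(\theta'')
\]
on a nonempty open set of pairs. So $q_k$ is affine, and $\nu(v)\ge b_0$.

Suppose now that $J_3=\emptyset$. The polynomials $h_i$, $i\in J_1$, vanish on $L_{b_0}$, because their weights are at least $db_0$. The remaining $h_i$, $i\in I_0$, have weight less than $b_0$. By Lemma \ref{trunc}(i), they are all negative on a nonempty, relatively open, convex subset $V$ of $L_{b_0}$. Thus $V\subset K_0$. Let $y',y''\in V$ have midpoint $y$. We have $y=\frac12(2y-x)+\frac12x$ and $h_i(2y-x)=0$ for $i\in J_1$. By Lemma \ref{room}, $y+\frac12(\pm sv+s^2e_\pm)\in K_0$ for all small $s>0$. Moreover, $\Gamma(y',y'')=0$ by \eqref{flat}. Dividing by $s$ in Lemma \ref{two}(ii) and letting $s\downarrow0$, we obtain $\ip{\Delta(y',y'')}v=0$. Therefore $P_v$ is affine on $L_{b_0}$, that is, $\nu(v)=\infty$. This proves \eqref{nu}.

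\medskip\noindent\emph{Step 5. An admissible number in $[b_0d^{-m},b_0]$.}
The polynomial $P_v$ depends linearly on $v$. If several vectors have distinct values of $\nu$, all below $\beta$, then the value of $\nu$ at a nontrivial linear combination is the least of the values involved. By \eqref{nu}, such vectors are linearly independent modulo $W$. So $\nu$ takes at most $|J_1|$ values below $\beta$.

Put $b_1=b_0/d$ if $J_3\ne\emptyset$, and $b_1=b_0$ if $J_3=\emptyset$. Let $0<b\le b_1$; we use Lemma \ref{trunc}(ii). If $b$ is not admissible for some $P_v$, then $b\le\nu(v)<db\le\beta$. So $b$ lies in one of at most $|J_1|$ intervals $(\nu(v)/d,\nu(v)]$. If $b$ is not admissible for $h_i$, then $h_i$ is not affine, $h_i(x)=0$, and $b\le\wt h_i<db\le db_1$. In both cases of the definition of $b_1$, this forces $i\in J_2$.

Thus the numbers $b\le b_1$ which we must avoid lie in at most $|J_1|+|J_2|$ intervals of the form $(s,ds]$. There are at most $m-1$ intervals if $J_3\neq\emptyset$, and at most $m$ otherwise. In either case, Lemma \ref{trunc}(iii) gives an admissible $b\in[b_0d^{-m},b_0]$. Together with Steps 2 and 3, this proves the proposition.
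\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Since $\Omega$ is bounded and $S\neq\emptyset$, only small $\epsilon$ need be considered. Choose $R$ so large that the ball of radius $R-2$ about the origin contains $\Omega$ and a relative interior point of each nonempty $\Sigma$. Let $\xi\in S(\epsilon)\cap\Omega$. By Lemma \ref{minty}, $\pi_K\xi\in M(c\epsilon)$ for some branch, and this branch has $\Sigma\ne\emptyset$ when $\epsilon$ is small. Proposition \ref{main} gives $\dist(\xi,S)\le2\epsilon+c\epsilon^{1/N}$.

If the problem is LP well-posed in the generalized sense, then $S(\epsilon)$ is bounded for some $\epsilon>0$, since otherwise there would be a generalized approximating sequence tending to infinity in norm. As $S\subset S(\epsilon)$, the last assertion follows.
\end{proof}

In the next three examples the second problem is trivial: $\HH_2=\R$, $Q=\{0\}$, $A=0$ and $\BB_2=\{0\}$. We also take $f=0$, $g=0$ and $\BB_1=\{F\}$, and omit the second component.

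\begin{example}[Optimality of the exponent]
Let $d$ be even, $1\le k\le n-1$, $\Pi_1=[-1,1]^n$, and
\[
C_0=\{x\in\R^n:x_{i+1}^d\le x_i,\ 1\le i\le k\},\qquad F(x)=(x_1^d,0,\dots,0).
\]
The mapping $F$ is monotone on $C_0$, where $x_1\ge0$. The solutions are the points of $C$ with $x_1=\dots=x_{k+1}=0$, and $m=k$. For $0<t<1$, let $z_i=t^{d^{k+1-i}}$ for $i\le k+1$ and $z_i=0$ otherwise. Then $z\in S(\epsilon)$ for $\epsilon=z_1^{d+1}=t^{(d+1)d^k}$, while $\dist(z,S)\ge t$. Values $m>n-1$ are obtained by taking $k=n-1$ and repeating an inequality.

The same $F$ on $C=[0,1]^n$ admits no exponent better than $1/(d+1)$. For odd $d$, no inequality need be counted, so $m=0$. For even $d$, we count $-x_1\le0$, which settles the case $n=1$. Thus \eqref{N} is optimal for even $d$ and all $m,n\ge1$, and for odd $d$ and $m=0$.
\end{example}

\begin{example}[Monotonicity cannot be dropped]
Let $C=[-1,1]^n$ and $F(x)=(x_1^d,\,x_1-x_2^d,\dots,x_{n-1}-x_n^d)$. The origin is the only solution in the interior of $C$. For small $t>0$, the point with coordinates $z_i=t^{d^{n-i}}$ belongs to $S(2t^{d^n})$, and its distance from $S$ is at least $t$. So the exponent is at most $d^{-n}$, although $C$ is a cube.
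\end{example}

\begin{example}[Affine constraints which bound the region of monotonicity must be counted]
Let $d$ be even and $h_i(x)=x_{i+1}^d-x_i$ for $1\le i\le k$. On the box $C=[-1,1]^{k+1}\times[0,1]^k$, let $F=(\nabla_x\mathcal L,-\nabla_\lambda\mathcal L)$, where
\[
\mathcal L(x,\lambda)=\tfrac12x_1^2+\sum_{i=1}^k\lambda_ih_i(x).
\]
Then $F$ has degree $d$ and is monotone on $\{\lambda\ge0\}$. The solutions near the origin are Karush--Kuhn--Tucker pairs for the minimization of $x_1^2/2$ subject to $h_i\le0$, so they have $x=0$. For small $t>0$ and $z_i=t^{d^{k+1-i}}$, the point $(z,0)$ belongs to $S(2t^{d^k})$ and has distance at least $t$ from $S$. The exponent is therefore at most $d^{-k}$.
\end{example}

\section{H\"older characterization of well-posedness in Hilbert spaces}\label{S5}

In infinite dimensions even a linear problem may be ill-posed. When $m=0$, however, there is nothing between ill-posedness and the rate of Theorem \ref{T1}.

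\begin{theorem}\label{T2}
Let $\HH_1$ and $\HH_2$ be arbitrary real Hilbert spaces, let (A1)--(A3) hold, and let $C$ and $Q$ be bounded. Suppose that $S\neq\emptyset$ and that no counted inequality is active at a solution. Then \eqref{P} is LP well-posed in the generalized sense if and only if $S$ is compact and
\[
H(S(\epsilon),S)=O\bigl(\epsilon^{1/(d+1)}\bigr)\qquad\text{as }\epsilon\to0.
\]
In particular, it is LP well-posed if and only if $\diam S(\epsilon)=O(\epsilon^{1/(d+1)})$.
\end{theorem}

\begin{proof}
Sufficiency is clear, and the last assertion follows from the first. Assume that the problem is LP well-posed in the generalized sense. Every sequence in $S$ is a generalized approximating sequence, so $S$ is compact. Choose $R$ so that $S(1)$ and $K$ lie in the ball of radius $R-2$ about the origin. Fix a branch with $\Sigma\neq\emptyset$. By Lemmas \ref{minty} and \ref{hull}, it suffices to prove that $L$ is finite-dimensional and that
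\begin{equation}\label{goal}
\dist(z,L)\le c\,\epsilon^{1/(d+1)}\qquad(\epsilon>0,\ z\in M(\epsilon)).
\end{equation}

\medskip\noindent\emph{Step 1. The solution set of the branch.}
The compact convex set $\Sigma$ lies in the interior of $K_0$, and $\Gamma=0$ on $\Sigma\times\Sigma$. By Lemma \ref{two}(ii), $\Delta=0$ on $\Sigma\times\Sigma$, so $G$ is affine on $\Sigma$.

Let $I_*$ consist of the indices $i\in I$ for which $h_i$ vanishes on $\Sigma$. These inequalities are not counted, so they are affine. By convexity, the points of $\Sigma$ at which all the other $h_i$ are negative form a dense subset of $\Sigma$. At all these points $T(x)$ is the same cone $T$. Hence $P_v\le0$ on $\Sigma$ for every $v\in T$. Write $T=T_0+\operatorname{cone}\{v_1,\dots,v_l\}$, where $T_0$ is a closed subspace and the $v_j$ are unit vectors orthogonal to it. For $v\in T_0$, the polynomial $P_v$ vanishes on $\Sigma$, and hence on $L$.

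By averaging, choose $\bar x\in\Sigma$ such that each $h_i$ and each $P_{v_j}$ is either negative at $\bar x$ or zero on $L$. Since $K-\bar x\subset T$, Lemma \ref{minty}(iii) yields
\[
\Sigma=\{x\in L:\ h_i(x)\le0\ \ \forall i,\quad P_{v_j}(x)\le0\ \ \forall j\}.
\]
Choose $\rho\in(0,1]$ so that those $h_i$ and $P_{v_j}$ which are negative at $\bar x$ remain negative on the closed ball $B$ of radius $3\rho$ about $\bar x$. Then $B\subset K_0$ and $B\cap L\subset\Sigma$. As $\Sigma$ is compact, $L$ is finite-dimensional, and $\bar x\in\ri\Sigma$.

\medskip\noindent\emph{Step 2. Extension of approximate solutions along rays.}
Suppose that \eqref{goal} fails. Then there are $z_k\in M(\epsilon_k)$ such that $t_k=\dist(z_k,L)>0$ and $\epsilon_k/t_k^{d+1}\to0$. After a fixed contraction towards $\bar x$, which preserves these properties, we may assume that $\|z_k-\bar x\|\le\rho$. In particular, $t_k\le\rho$, $\epsilon_k\to0$ and $\sqrt{\epsilon_k}=o(t_k)$. Put
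\[
x_k=\pi_Lz_k\in\Sigma,\qquad u_k=(z_k-x_k)/t_k,\qquad y_k(s)=x_k+su_k\quad(0\le s\le\rho).
\]
For $i\in I_*$, the affine function $h_i$ vanishes at $x_k$ and is nonpositive at $z_k$. Since $\|y_k(s)-\bar x\|\le2\rho$, it follows that $y_k(s)\in K$. We will show that $\{y_k(\rho)\}$ is a generalized approximating sequence.

The polynomial $\phi_k(s)=\ip{G(y_k(s))}{u_k}$ is nondecreasing on $[0,\rho]$, and $\phi_k(0)\ge0$. Since $z_k\in M(\epsilon_k)$, we have $(t_k-s)\phi_k(s)\le\epsilon_k$. Thus $0\le\phi_k\le2\epsilon_k/t_k$ on $[0,t_k/2]$, and Lemma \ref{poly}(ii) gives
\begin{equation}\label{phi}
\max_{0\le s\le\rho}|\phi_k(s)|\le c\,\epsilon_k/t_k^{d+1}\to0.
\end{equation}
Hence $\Gamma(x_k,y_k(s))\to0$ uniformly in $s$. Lemma \ref{two}(ii) applies to every $\zeta$ with $\|\zeta\|=\sigma\le\rho$, so
\[
\|\Delta(x_k,y_k(s))\|\le\frac{\Gamma(x_k,y_k(s))}{2\sigma}+c\sigma.
\]
As $\sigma>0$ is arbitrary, $\Delta(x_k,y_k(s))\to0$ uniformly in $s$. Write $G(y_k(s))=\sum_{i=0}^ds^ia_{k,i}$. Then $\Delta(x_k,y_k(s))=\sum_{i\ge2}(2^{1-i}-1)s^ia_{k,i}$, and Lemma \ref{poly}(ii) gives
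\begin{equation}\label{coef}
a_{k,i}\to0\quad\text{as }k\to\infty\qquad(2\le i\le d).
\end{equation}

\medskip\noindent\emph{Step 3. The contradiction.}
If $v\in T$, $\|v\|\le1$ and $k$ is large, then $z_k+\sqrt{\epsilon_k}\,v\in K$. By Lemma \ref{two}(i),
\[
P_v(z_k)\le c\sqrt{\epsilon_k}=o(t_k),
\]
uniformly in such $v$. Let $\mathcal V$ consist of the unit ball of $T_0$ and of those $v_j$ for which $P_{v_j}$ vanishes on $L$. For $v\in\mathcal V$ we have $P_v(x_k)=0$, so \eqref{coef} gives $P_v(z_k)=-t_k\ip{a_{k,1}}v+o(t_k)$. Thus $-\ip{a_{k,1}}v\le o(1)$. Using \eqref{coef} again, we get $P_v(y_k(\rho))\le o(1)$, uniformly in $v\in\mathcal V$. For the remaining $v_j$ we have $P_{v_j}(y_k(\rho))<0$ by the choice of $\rho$.

The sets $K-x_k$ lie in a fixed bounded subset of $T$. By Carath\'eodory's theorem, each vector of this subset is the sum of a vector in $T_0$ and a nonnegative combination of linearly independent vectors $v_j$. The first summand and the coefficients are uniformly bounded. Therefore $\sup_{y\in K}\ip{G(y_k(\rho))}{x_k-y}\le o(1)$. Adding $\rho\phi_k(\rho)$ and using \eqref{phi}, we obtain
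\[
\sup_{y\in K}\ip{G(y_k(\rho))}{y_k(\rho)-y}\to0.
\]
Moreover, $\|Dy_k(\rho)\|\le\rho\epsilon_k/t_k\to0$. Varying one component of $y$ at a time and using the convexity of $f$ and $g$, we see that $\{y_k(\rho)\}$ is a generalized approximating sequence. It has a cluster point, which belongs to $\Sigma$ by the last two limits. But $\dist(y_k(\rho),L)=\rho$ for every $k$. This contradiction proves \eqref{goal}.
\end{proof}

\begin{example}[One active quadratic inequality allows arbitrarily slow rates]
Let $\HH_1=\HH_2=\ell^2$, $a=(2^{-k})_{k\ge1}$, and
\[
C=\{x:\|x\|^2\le2\ip ax\},\qquad Q=\{0\},\qquad Ax=(\alpha_kx_k)_{k\ge1},
\]
where $\alpha_k>0$ decreases to zero. Take $\BB_j=\{0\}$, $f=0$ and $g=0$. Then $S=\{(0,0)\}$, $d=2$ and $m=1$.

If $\{(z_k,w_k)\}$ is a generalized approximating sequence, then $\{z_k\}$ is bounded, $w_k\to0$ and $Az_k\to0$. Hence $z_k$ tends weakly to zero, and $\|z_k\|^2\le2\ip a{z_k}+o(1)\to0$. So the problem is LP well-posed.

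The vector $a^{(k)}$ obtained from $a$ by replacing its first $k-1$ coordinates by zero satisfies $(a^{(k)},0)\in S(\alpha_k)$. Thus $\diam S(\alpha_k)\ge2^{-k}$. Given any positive function $\omega$ with $\omega(\epsilon)\to0$ as $\epsilon\to0$, choose $\alpha_k$ so that $\omega(\alpha_k)\le4^{-k}$. Then $\diam S(\epsilon)$ is not $O(\omega(\epsilon))$.
\end{example}

\section{H\"older rates for parametric problems}\label{S6}

Following \cite{DR}, let the data $\BB_j(\cdot,q)$, $f(\cdot,q)$ and $g(\cdot,q)$ depend on a parameter $q$ in a Banach space, while $C$, $Q$ and $A$ are fixed. Let $S_p$ be the solution set at $q=p$, and let $S_p(\delta,\epsilon)$ be the union of the sets of $\epsilon$-solutions over $\|q-p\|\le\delta$. The problems with $q\ne p$ need be neither polynomial nor monotone.

\begin{corollary}
Let $C$ and $Q$ be bounded. Suppose that the problem at $p$ is LP well-posed in the generalized sense and satisfies the assumptions of Theorem \ref{T1} or of Theorem \ref{T2}. In the second case put $N=d+1$. Suppose also that, for $q$ near $p$, the quantities
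\[
H(\BB_1(x,q),\BB_1(x,p)),\quad H(\BB_2(y,q),\BB_2(y,p)),\quad|f(x,q)-f(x,p)|,\quad|g(y,q)-g(y,p)|
\]
are at most $c\|q-p\|$ whenever $\dist(x,C)\le1$ and $\dist(y,Q)\le1$. Then
\[
H(S_p(\delta,\epsilon),S_p)=O\bigl((\delta+\epsilon)^{1/N}\bigr)\qquad\text{as }(\delta,\epsilon)\to(0,0).
\]
\end{corollary}

\begin{proof}
In the inequalities defining an $\epsilon$-solution at $q$, replace $u$ and $v$ by nearest points of the corresponding values at $p$, and replace $q$ by $p$ in $f$ and $g$. Since $C$ and $Q$ are bounded, the left sides change by at most $c\delta$. Hence $S_p\subset S_p(\delta,\epsilon)\subset S_p(0,\epsilon+c\delta)$, and the relevant theorem applies.
\end{proof}

\section{Some special cases}\label{S7}

\begin{enumerate}
\item \textbf{Variational inequalities and complementarity problems.}
Let $C\subset\R^n$ satisfy (A1), let $F$ be a polynomial of degree at most $d$ which is monotone on $C_0$, and suppose that the variational inequality for $F$ on $C$ has a nonempty solution set $\Sigma$. This is \eqref{P} with a trivial second problem. Put $z=\pi_C(x-F(x))$. For $x$ in a bounded set and $y$ in a bounded subset of $C$,
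\[
\ip{F(y)}{z-y}\le\ip{F(z)}{z-y}\le\ip{F(z)-F(x)+x-z}{z-y}\le c\|x-z\|.
\]
So Proposition \ref{main} gives, on bounded sets,
\[
\dist(x,\Sigma)\le c\,\|x-\pi_C(x-F(x))\|^{1/N}.
\]
For the complementarity problem, where $C=\R^n_+$, one may take $N=d+1$ if $F$ is monotone on $\R^n$, and $N=(d+1)d^{n-1}$ if it is monotone only on $\R^n_+$. We do not claim that these exponents are optimal for this residual.

\item \textbf{Split minimization.}
Let $\BB_1=\{0\}$ and $\BB_2=\{0\}$. Under the assumptions of Theorem \ref{T1}, on bounded subsets of $C\times Q$ we have
\[
\dist((x,y),S)^N\le c\,\Bigl(f(x)-\min_Cf+g(y)-\min_Qg+\|y-Ax\|\Bigr).
\]
For polyhedral $C,Q$ and convex polynomials $f,g$ of degree at most $d+1$, one may take $N=d+1$.

\item \textbf{Convex feasibility.}
For a system of inequalities there is no mapping $G$, and the factor $d+1$ disappears. This gives the following improvement of \eqref{bly}. For quadratic systems, compare \cite{WP}.
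\end{enumerate}

\begin{theorem}\label{T3}
Let $\Pi\subset\R^n$ be a polyhedron, let $h_1,\dots,h_m$ be convex polynomials on $\R^n$ of degree at most $d$, and suppose that $Z=\{x\in\Pi:h_i(x)\le0,\ 1\le i\le m\}$ is nonempty. Put $k=\min\{m,n\}$. Then on every bounded subset of $\Pi$,
\[
\dist(x,Z)\le c\,\bigl(\max\{0,h_1(x),\dots,h_m(x)\}\bigr)^{1/d^k}.
\]
For even $d$ the exponent is optimal.
\end{theorem}

\begin{proof}
Let $\bar x\in\ri Z$, $L=\aff Z$ and $R\ge\|\bar x\|$. The sets
\[
Z(\epsilon)=\{x\in\Pi:\|x\|\le R,\ h_i(x)\le\epsilon\ \ \forall i\}
\]
are compact, convex and nested. By Lemma \ref{curve}, there is an analytic curve $z(t)$ which maximizes $\dist(\cdot,L)$ over $Z(t^a)$. If it is constant, then $Z(\epsilon)\subset L$ for small $\epsilon$. Otherwise Lemma \ref{box} gives $y(\theta,t)\in Z(t^a)$ for $\theta\in U$ and small $t$.

By Lemma \ref{trunc}(ii) and (iii), some $b\in[ad^{-k},a]$ is admissible for all the $h_i$ and for the affine inequalities defining $\Pi$. By Lemma \ref{trunc}(i), $y_b(\theta,t)\in Z$ for generic $\theta\in U$ and small $t$. Hence $L_b\subset L$, and $\dist(z(t),L)=O(t^b)$. In both cases $\dist(x,L)\le c\,\epsilon^{1/d^k}$ on $Z(\epsilon)$.

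Each inequality defining $Z$ is either strict at $\bar x$ or an equality throughout $L$. For $x\in Z(\epsilon)$ and small $\epsilon$, the point $\pi_Lx$ violates the inequalities of the first kind by at most $c\,\epsilon^{1/d^k}$. Moving it towards $\bar x$ by a sufficiently large multiple of this fraction of the way gives a point of $Z$. The estimate follows.

For optimality, take the system $x_1^d\le0$, $x_i^d-x_{i-1}\le0$ for $2\le i\le k$, as in \cite{BLY}. The point with $x_i=t^{d^{k-i}}$ for $i\le k$, and all other coordinates zero, violates it by $t^{d^k}$ and has distance at least $t$ from its solution set.
\end{proof}

\end{document}
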